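# EFFICIENCY OF SIMPLEX-BASED LOCATION ESTIMATORS BEYOND ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

We study the location estimators $\hat\mu_n^{p,\ell}$ of Dürre and Paindaveine, which minimize the average $p$th power of the volume of $\ell$-dimensional data-based simplices in $\mathbb R^d$, $d\ge2$. We consider every centro-symmetric distribution that has finite moments of order $2p$, a nonsingular covariance matrix, and an objective function with a second-order expansion at the centre. Efficiency relative to the sample mean is measured by generalized variances. For $1\le p\le2$, we prove that the affine-equivariant estimator $\hat\mu_n^{p,d}$ has efficiency at least $p^2/4$ over this class. This is the exact infimum for $d=2$, hence the best dimension-free bound. For the Oja median ($p=1$), we obtain a bound that increases with $d$ from $1/4$ to $12-8\sqrt2\approx0.686$, and that is within a factor $0.686$ of the infimum in every dimension. All other members of the family, except the sample mean itself, have infimum zero. Among densities with finite Fisher information, we further show that $\hat\mu_n^{p,d}$ attains the information bound only at elliptical power-exponential densities, and that the lower bounds extend to the geometric mean Pitman efficiency of the associated tests.

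*MSC2020 subject classifications.* Primary 62G20, 62H12; secondary 62H15, 52A40.

*Key words and phrases.* Affine equivariance, asymptotic relative efficiency, Hodges–Lehmann bound, Oja median, random simplices.

## 1. Introduction

A statistician who gives up the sample mean wants to know how much can be lost. On the real line, the answers are classical. Wilcoxon procedures have asymptotic relative efficiency (ARE) at least $0.864$ (Hodges and Lehmann (1956)), and normal-score procedures have ARE at least one (Chernoff and Savage (1958)). The median has no such guarantee, because the density may be arbitrarily small at the centre.

We ask the same question for a family of multivariate estimators. Write $\operatorname{vol}(x_1,\dots,x_\ell)$ for the $\ell$-dimensional volume of the parallelotope spanned by $x_1,\dots,x_\ell\in\mathbb R^d$. For $p\ge1$ and $\ell\in\{1,\dots,d\}$, Dürre and Paindaveine (2022) introduced

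$$\hat\mu_n^{p,\ell}\in\operatorname*{arg\,min}_{\mu\in\mathbb R^d}\sum_{1\le i_1<\dots<i_\ell\le n}\operatorname{vol}^p(X_{i_1}-\mu,\dots,X_{i_\ell}-\mu).\tag{1.1}$$

This is the sample mean for $p=2$, the spatial median for $(p,\ell)=(1,1)$, and the median of Oja (1983) for $(p,\ell)=(1,d)$. It is affine-equivariant when $\ell=d$. Dürre and Paindaveine showed that the limiting distribution is free of $\ell$ under sphericity, and they recommended $\ell=d$ because equivariance carries the spherical efficiencies over to elliptical distributions.

Outside the elliptical model, equivariance no longer reduces the problem to a radial one. The score of $\hat\mu_n^{p,d}$ is then the gradient of a power of a generally non-Euclidean norm, which itself depends on the distribution. Asymptotic normality still holds (Bose (1998), Dürre and Paindaveine (2022), Godichon-Baggioni and Sallé (2026)), and the last authors prove that the Hessian of the Oja objective function is positive definite for suitably smooth densities. These results do not bound the asymptotic covariance matrix. The efficiency formulas that we know of, starting with Oja and Niinimaa (1985), concern elliptical distributions.

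The available multivariate Hodges–Lehmann and Chernoff–Savage theorems also restrict the shape of the distribution. Hallin and Paindaveine (2002) assume ellipticity, while Deb, Bhattacharya and Sen (2021) and Huang and Sen (2023) treat elliptical and independent component models. Other multivariate medians can perform poorly already at Gaussian distributions; see Bickel (1964) for the componentwise median and Magyar and Tyler (2011) for the spatial median.

Our only shape assumption is centro-symmetry, which makes all estimators in (1.1) estimate the same point. We also require finite moments of order $2p$, a nonsingular covariance matrix, and a second-order expansion of the objective function at the centre. Efficiency is measured by generalized variances. For $d\ge2$ and $1\le p\le2$, we prove that

$$\operatorname{ARE}(\hat\mu_n^{p,d},\bar X_n)\ge p^2/4,$$

and that this cannot be improved for $d=2$. In particular, the defect of the univariate median disappears in higher dimensions, even if the distribution is multimodal or puts no mass near its centre. For the Oja median we prove more: the efficiency is at least $0.382$ for $d=3$ and at least $0.590$ for $d=10$, and our bound tends to $12-8\sqrt2$ as $d$ grows. We do not identify the exact infimum for $d\ge3$, but for the Oja median we determine it within a factor $0.686$.

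Affine equivariance is necessary for such a guarantee within the family (1.1): for $p\ne2$, the worst-case efficiency is positive if and only if $\ell=d$ and $p<2$. We also prove a converse to the optimality of $\hat\mu_n^{p,d}$ at elliptical power-exponential densities. Under the moment condition, no other centro-symmetric density with finite Fisher information makes it efficient.

Section 2 describes the class of distributions and the efficiency measures. Section 3 states the results for point estimation, Section 4 transfers them to hypothesis testing, and Section 5 discusses what remains open. The proofs are in the Appendix.

Throughout, $d\ge2$, the centre of symmetry is the origin, and $X,X_1,X_2,\dots$ are independent with distribution $P$. We write $\|\cdot\|$ for the Euclidean norm (Frobenius norm for matrices), $x'$ for the transpose of $x$, and $\Sigma=\mathrm E[XX']$. Square roots of matrices are symmetric, and $\preceq$ is the Loewner order. The volume of an empty family of vectors is one.

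## 2. Efficiency under centro-symmetry

### 2.1. Scores and asymptotic normality

The population objective function is $F(\mu):=\mathrm E[\operatorname{vol}^p(X_1-\mu,\dots,X_\ell-\mu)]$. It is convex and even.

**Definition 2.1.** The class $\mathcal P_{p,\ell}$ consists of the centro-symmetric distributions on $\mathbb R^d$ with finite moments of order $2p$ and nonsingular $\Sigma$, for which there is a symmetric matrix $H$ such that

$$F(\mu)=F(0)+\frac{p\ell}{2}\,\mu'H\mu+o(\|\mu\|^2)\quad\text{as }\mu\to0.\tag{2.1}$$

We assume neither that $P$ has a density nor that $H$ is invertible. Let $\Psi$ be the orthogonal projection onto $\{X_1,\dots,X_{\ell-1}\}^\perp$, and put

$$\psi(x):=\mathrm E\big[\operatorname{vol}^p(X_1,\dots,X_{\ell-1})\|\Psi x\|^{p-2}\Psi x\big],\qquad A:=\mathrm E[\psi(X)\psi(X)'],$$

where the integrand is zero if $\Psi x=0$. Up to a constant factor, $\psi$ is the $(p,\ell)$-score of Dürre and Paindaveine (2022). It is an odd function. Differentiating $\operatorname{vol}^p(BX_1,\dots,BX_\ell)$ with respect to the matrix $B$ at $I_d$ gives

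$$\mathrm E[\psi(X)X']=\frac1\ell\,\mathrm E[\operatorname{vol}^p(X_1,\dots,X_\ell)\,\Gamma],\tag{2.2}$$

where $\Gamma$ projects onto the span of $X_1,\dots,X_\ell$. The right-hand side is positive definite because the support of $P$ spans $\mathbb R^d$. Hence $A$ is invertible.

The next two facts are standard (compare Niemiro (1992) and Bose (1998)). We record them in the form that we need.

**Proposition 2.1.** *If $P\in\mathcal P_{p,\ell}$ and $H$ is invertible, then $\sqrt n\,\hat\mu_n^{p,\ell}\to_{\mathcal D}\mathcal N_d(0,H^{-1}AH^{-1})$.*

**Proposition 2.2.** *Let $P$ be centro-symmetric, with finite moments of order $2p$ and a density $f$ such that $f^{1/2}$ has a square-integrable weak gradient. Put $\varphi_f:=-2\nabla f^{1/2}/f^{1/2}$. Then $P\in\mathcal P_{p,\ell}$ and $H=\mathrm E[\psi(X)\varphi_f(X)']$.*

### 2.2. Efficiency measures

We call the eigenvalues $e_1\le\dots\le e_d$ of $\Sigma^{1/2}HA^{-1}H\Sigma^{1/2}$ the *principal efficiencies*. Their geometric mean

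$$\operatorname{ARE}_{p,\ell}(P):=\left(\frac{(\det H)^2\det\Sigma}{\det A}\right)^{1/d}$$

is the usual generalized-variance efficiency. It is the limiting ratio of sample sizes at which $\bar X_n$ and $\hat\mu_n^{p,\ell}$ give confidence ellipsoids of equal volume. For $\ell=d$, all these quantities are affine-invariant.

If $P$ is spherical, then $\psi(x)$ is proportional to $\|x\|^{p-2}x$. When the density is also smooth and rapidly decreasing, an integration by parts in Proposition 2.2 gives the known formula

$$\operatorname{ARE}_{p,\ell}(P)=\Big(\frac{d+p-2}{d}\Big)^2\,\frac{\mathrm E[\|X\|^2]\,(\mathrm E[\|X\|^{p-2}])^2}{\mathrm E[\|X\|^{2p-2}]}.\tag{2.3}$$

## 3. Point estimation

### 3.1. A distribution-free lower bound

Put $\lambda_d:=2(d-1)/d$ and

$$b_{1,d}:=\Big(\frac{\lambda_d}{1+\sqrt{\lambda_d}}\Big)^2,\qquad b_{p,d}:=\frac{p^2}{4}\quad(1<p\le2).$$

The sequence $b_{1,d}$ increases from $b_{1,2}=1/4$ to $12-8\sqrt2$, so that $b_{p,d}\ge p^2/4$ in all cases. This is our main theorem.

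**Theorem 3.1.** *Let $d\ge2$, $1\le p\le2$ and $P\in\mathcal P_{p,d}$. Then $H$ is invertible and*

$$\operatorname{ARE}_{p,d}(P)\ge b_{p,d}.$$

Applying (2.3) to smooth densities that concentrate near the unit sphere provides an upper bound on the infimum.

**Corollary 3.1.** *For $d\ge2$ and $1\le p\le2$,*

$$b_{p,d}\le\inf_{P\in\mathcal P_{p,d}}\operatorname{ARE}_{p,d}(P)\le\Big(\frac{d+p-2}{d}\Big)^2.\tag{3.1}$$

*For $d=2$, the infimum equals $p^2/4$.*

**Table 1.** *The bounds (3.1) for the Oja median, rounded outwards.*

| $d$ | 2 | 3 | 4 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Lower bound | 0.250 | 0.382 | 0.454 | 0.529 | 0.590 | 0.686 |
| Upper bound | 0.250 | 0.445 | 0.563 | 0.695 | 0.810 | 1 |

The contrast with the univariate median has a geometric explanation. The curvature of the Oja objective function comes from $d$-tuples of observations that nearly lie in a hyperplane through the centre. Once $d-2$ observations are fixed, the other two determine two directions in a plane. Independent, identically distributed directions cannot avoid being close with some probability, whatever their distribution.

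The proof makes this quantitative and bounds the score by an isoperimetric inequality in the same planes. A determinant identity then removes any need for $H$, $A$ and $\Sigma$ to be aligned. The gain for $d\ge3$ comes from the linear relation among the $d$ nearly dependent observations.

### 3.2. Estimators with an efficiency guarantee

Neither restriction, $\ell=d$ or $p\le2$, can be dropped from Theorem 3.1.

**Theorem 3.2.** *Let $d\ge2$, $\ell\in\{1,\dots,d\}$ and $p\ge1$, with $p\ne2$. Then $\inf_{P\in\mathcal P_{p,\ell}}\operatorname{ARE}_{p,\ell}(P)>0$ if and only if $\ell=d$ and $p<2$. In all other cases, the infimum is already zero over mixtures of two centred Gaussian distributions.*

Thus, in the worst case, even $\ell=d-1$ is no substitute for $\ell=d$.

### 3.3. Efficiency in individual directions

A geometric mean could hide many inefficient directions behind a few very efficient ones. The next theorem limits this.

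**Theorem 3.3.** *Under the assumptions of Theorem 3.1,*

$$\sum_{k=2}^d e_k^{-1/4}\le\sqrt{d(d-1)}\;b_{p,d}^{-1/4}.$$

*Consequently, for any $\varepsilon>0$, at most $1+d\varepsilon^{1/4}$ principal efficiencies are smaller than $\varepsilon b_{p,d}$. The omission of $e_1$ is necessary in general: for $p=1$ and $d=2$, its infimum is zero.*

### 3.4. Attaining the information bound

Under the assumptions of Proposition 2.2, we have $HA^{-1}H\preceq\mathcal I_f:=\mathrm E[\varphi_f(X)\varphi_f(X)']$, and equality means that the estimator is asymptotically efficient. Since $\psi$ adapts to the shape of $P$, one might expect equality at some nonelliptical densities. There are none.

**Theorem 3.4.** *Let $d\ge2$, $\ell=d$ and $p\ge1$, and let $P$ be as in Proposition 2.2. Then $HA^{-1}H=\mathcal I_f$ if and only if $f(x)$ is almost everywhere proportional to $\exp\{-(x'S^{-1}x)^{p/2}/2\}$ for some positive definite matrix $S$.*

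## 4. Hypothesis testing

Let $\phi_n^{p,d}$ be the affine-invariant score test of $\mathcal H_0:\mu=0$ from Dürre and Paindaveine (2022). For $p=1$, it is asymptotically equivalent to the Oja sign test of Hettmansperger, Nyblom and Oja (1994).

Let $P$ be as in Proposition 2.2. By that proposition and Theorem 3.2 of Dürre and Paindaveine (2022), the test statistic is asymptotically noncentral chi-square under the shift $n^{-1/2}\tau$, with $d$ degrees of freedom and noncentrality parameter $\tau'HA^{-1}H\tau$. Its Pitman efficiency relative to Hotelling's test is therefore

$$e(\tau):=\frac{\tau'HA^{-1}H\tau}{\tau'\Sigma^{-1}\tau}.$$

For a unit vector $u$, concavity gives $\log\sum_ke_ku_k^2\ge\sum_ku_k^2\log e_k$. Averaging over $u$ and applying Theorem 3.1 yields the following.

**Corollary 4.1.** *Let $d\ge2$ and $1\le p\le2$, let $P$ be as in Proposition 2.2, and let $U$ be uniform on the unit sphere. Then*

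$$\exp\mathrm E[\log e(\Sigma^{1/2}U)]\ge b_{p,d}.$$

## 5. Final comments

The choice $\ell=d$ was motivated by elliptical models, but its benefit is wider. Over the classes $\mathcal P_{p,\ell}$, it is the only choice for which an estimator with $p<2$ has a bounded efficiency loss relative to the mean.

We have not closed the gap in (3.1) for $d\ge3$ and $p<2$. We conjecture that the upper bound is the true value. For $p=1$, Lemmas B.3, B.4 and B.6 do give the bound $((d-1)/d)^2$ whenever $\psi(X)'A^{-1}\psi(X)+X'\Sigma^{-1}X$ is almost surely constant. The loss in our argument thus comes entirely from the fluctuations of this quantity. For $1<p<2$, we have not obtained a bound that improves with the dimension.

## Appendix A. Proofs for Section 2

Let $g:=\sum_{i=1}^\ell\nabla_{x_i}\operatorname{vol}^p(x_1,\dots,x_\ell)$, with each term set to zero where the volume vanishes. Then $-g(X_1-\mu,\dots,X_\ell-\mu)$ is a subgradient of the convex function $\rho(\mu):=\operatorname{vol}^p(X_1-\mu,\dots,X_\ell-\mu)$. Its second moment is locally bounded in $\mu$, because $\|g\|\le p\sum_i\|x_i\|^{p-1}\prod_{j\ne i}\|x_j\|^p$. The $i$th term of $g$ is odd in $x_i$, so that

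$$\mathrm E[g(X_1,\dots,X_\ell)\mid X_j]=p\,\psi(X_j).\tag{A.1}$$

**Proof of Proposition 2.1.** Fix $t\in\mathbb R^d$ and let $r_n:=\sqrt n\{\rho(t/\sqrt n)-\rho(0)\}+t'g$. These variables are nonnegative, square-integrable and decreasing in $n$. By (2.1), $\sqrt n\,\mathrm E[r_n]\to p\ell\,t'Ht/2$. Hence $r_n\to0$ in $L^2$.

Write $U_n(\cdot)$ for the U-statistic with a given kernel. Since $\operatorname{Var}(\sqrt n\,U_n(r_n))\le\ell\,\mathrm E[r_n^2]$,

$$nU_n\big(\rho(t/\sqrt n)-\rho(0)\big)=-t'\sqrt n\,U_n(g)+\frac{p\ell}2t'Ht+o_{\mathrm P}(1).$$

By (A.1) and Hoeffding's theorem, $\sqrt n\,U_n(g)\to_{\mathcal D}\mathcal N_d(0,p^2\ell^2A)$. The argmin lemma for convex processes (Hjort and Pollard (1993)) gives the result. ∎

**Proof of Proposition 2.2.** The densities $\prod_if(x_i+\mu)$ are differentiable in quadratic mean, with score $-\sum_i\varphi_f(x_i)$ at $\mu=0$. In such a model, the expectation of a statistic with locally bounded second moment is differentiable, and its derivative is the covariance with the score (Ibragimov and Has'minskii (1981), Lemma I.7.2).

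By (A.1), the subgradient $-\mathrm E[g(X_1-\mu,\dots,X_\ell-\mu)]$ of $F$ therefore equals $p\ell K\mu+o(\|\mu\|)$, where $K:=\mathrm E[\psi(X)\varphi_f(X)']$. Integration along rays gives (2.1) with $H=(K+K')/2$. The convex functions $\mu\mapsto t^{-2}\{F(t\mu)-F(0)\}$ converge to $p\ell\,\mu'H\mu/2$ as $t\downarrow0$, so their subgradients converge to $p\ell H\mu$ (Rockafellar (1970), Theorem 24.5). Thus $K=H$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.3

Here $\ell=d$. For $p=2$ the estimator is the mean and every $e_k$ equals one, so we take $1\le p<2$. Put

$$L:=\Sigma^{-1/2},\qquad\Lambda:=\frac{(\operatorname{tr}L)I_d-L}{d-1}.$$

Both theorems follow from one trace inequality.

**Proposition B.1.** *For every $P\in\mathcal P_{p,d}$, $\ \operatorname{tr}[(\Lambda A\Lambda)^{1/2}]\le b_{p,d}^{-1/2}\operatorname{tr}H$.*

Let $D:=\det(X_1,\dots,X_d)$. Define the cofactor vector $N_i$ by requiring that $N_i'v$ be this determinant with $X_i$ replaced by $v$. Write $\alpha:=p-1$ and $s(t):=|t|^\alpha\operatorname{sign}(t)$, with $s(0)=0$. Then $\psi(x)=\mathrm E[s(N_d'x)N_d]$. For $1<q<2$, put

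$$h_q(P):=(q-1)\,\mathrm E\big[|D|^{q-2}\|N_d\|^2\big],$$

with the conventions $0^{q-2}=\infty$ and $\infty\cdot0=0$.

### B.1. Curvature and kernels on the circle

**Lemma B.1.** *Let $P\in\mathcal P_{p,d}$. If $p>1$, then $\operatorname{tr}H\ge h_p(P)$. If $p=1$, $M$ is large and $P_M$ is the law of $X$ given $\|X\|\le M$, then*

$$\operatorname{tr}H\ge\mathrm P[\|X\|\le M]^d\,\limsup_{q\downarrow1}h_q(P_M).$$

**Proof.** Fix a unit vector $v$. We have $\det(X_1-tv,\dots,X_d-tv)=D-t\sum_iN_i'v$. Multiplying the $X_i$ by independent random signs $\epsilon_i$ does not change their law. With $G:=\sum_i\epsilon_iN_i'v$, this gives

$$\Delta(t):=F(tv)-F(0)=\tfrac12\mathrm E\big[|D+tG|^p+|D-tG|^p-2|D|^p\big].$$

The integrand is nonnegative, and $\mathrm E[G^2\mid X_1,\dots,X_d]=\sum_i(N_i'v)^2$. If $p>1$, Fatou's lemma and (2.1) yield $v'Hv\ge(p-1)\mathrm E[|D|^{p-2}(N_d'v)^2]$. Summing over an orthonormal basis proves the first claim.

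If $p=1$, then $\Delta(t)=\mathrm E[(t|G|-|D|)_+]$ for $t>0$. For $\eta=q-1\in(0,1)$, Tonelli's theorem gives

$$\eta\int_0^\infty t^{\eta-3}\Delta(t)\,dt=\frac{\eta\,\mathrm E[|D|^{\eta-1}|G|^{2-\eta}]}{(1-\eta)(2-\eta)}.$$

By (2.1) and the bound $\Delta(t)\le t\,\mathrm E|G|$, the left-hand side tends to $d\,v'Hv/2$ as $\eta\downarrow0$. On the event $\max_i\|X_i\|\le M$, we have $|G|^{2-\eta}\ge(dM^{d-1})^{-\eta}G^2$. Restrict the expectation to this event, sum over a basis, and let $\eta\downarrow0$. ∎

Put $\kappa_a:=(2\pi)^{-1}\int_0^{2\pi}|\sin t|^a\,dt$. Then $\kappa_1=2/\pi$, $\kappa_2=1/2$ and $(q-1)\kappa_{q-2}=q\kappa_q$. The next lemma uses the classical positive definiteness of powers of the cosine (Schoenberg (1942)).

**Lemma B.2.** *Let $\nu$ be a finite positive measure on the circle, with total mass $m$.*

(i) *For $1\le q<2$, $\ \iint|\sin(\theta-\vartheta)|^q\,d\nu\,d\nu\le\kappa_qm^2$.*

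(ii) *For $1<q<2$, $\ (q-1)\iint|\sin(\theta-\vartheta)|^{q-2}\,d\nu\,d\nu\ge q\kappa_qm^2$.*

(iii) *For $1<q<2$, the Fourier coefficients $\hat k_q(j)$ of $k_q(t):=(q-1)|\sin t|^{q-2}\cos t$ are nonnegative. For odd $j$, they tend to $2/\pi$ as $q\downarrow1$. If $\sigma$ is a vector measure with $\iint|\sin(\theta-\vartheta)|^{q-2}\,d|\sigma|\,d|\sigma|<\infty$, then*

$$\iint k_q(\theta-\vartheta)\,d\sigma(\theta)'d\sigma(\vartheta)=\sum_{j\in\mathbb Z}\hat k_q(j)\Big\|\int e^{\mathrm ij\theta}\,d\sigma(\theta)\Big\|^2.$$

**Proof.** Each $\cos^kt$ has nonnegative Fourier coefficients. Hence $\iint\cos^k(\theta-\vartheta)\,d\nu\,d\nu$ is at least its value at the uniform measure of mass $m$. In the binomial series for $|\sin t|^a=(1-\cos^2t)^{a/2}$, the nonconstant terms have negative coefficients if $0<a<2$ and positive coefficients if $a<0$. This proves (i) and (ii).

The same series expresses $k_q$ as a sum of odd powers of the cosine with positive coefficients. The identity in (iii) holds for each partial sum. It passes to the limit by dominated convergence on the left and monotone convergence on the right. Finally, the measure $(q-1)|\sin t|^{q-2}dt/(2\pi)$ has mass $q\kappa_q$ and converges weakly to $(\delta_0+\delta_\pi)/\pi$, which gives the limits of the coefficients. ∎

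### B.2. Reduction to planes

In this subsection, $P$ is centro-symmetric with finite, nonsingular $\Sigma$, and $h_q(P)<\infty$ for some $q\in(1,2)$.

Let $T:=(X_1,\dots,X_{d-2})$ and $w:=\operatorname{vol}(T)$, and write $\mathrm E_T$ for expectation given $T$. On $\{w=0\}$, all of $D$, $N_{d-1}$ and $N_d$ vanish. On $\{w>0\}$, choose measurably a $2\times d$ matrix $\Pi$ with orthonormal rows such that $\det(T,x,y)=w\det(\Pi x,\Pi y)$ for all $x,y$.

Denote the last two observations by $X$ and $\tilde X$. Let $(R,\Theta)$ and $(\tilde R,\tilde\Theta)$ be the polar coordinates of $\Pi X$ and $\Pi\tilde X$. Then

$$\begin{gathered}D=wR\tilde R\sin(\tilde\Theta-\Theta),\qquad\|N_d\|=wR,\qquad\|N_{d-1}\|=w\tilde R,\\ N_{d-1}'N_d=-w^2R\tilde R\cos(\tilde\Theta-\Theta).\end{gathered}\tag{B.1}$$

The event $\{w>0,R>0,\tilde R=0\}$ is null because $h_q(P)<\infty$. Also, $\mathrm P[R>0\mid T]>0$ because $\Sigma$ is nonsingular. Hence $R>0$ almost surely on $\{w>0\}$.

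For square-integrable maps $\xi,\zeta:\mathbb R^d\to\mathbb R^d$, write $Z=(\xi,\zeta)$ and $\Pi Z=(\Pi\xi,\Pi\zeta)$. Define

$$\mathcal B(Z):=\mathrm E\big[s(D)\det(T,\zeta(X),\xi(\tilde X))\big],$$

$$\|Z\|_T:=\mathrm E_T\big\|\mathrm E_T[R^\alpha\,\Pi Z(X)\mid\Theta]\big\|,\qquad\mathcal R(Z):=\kappa_p\,\mathrm E\big[w^p\|Z\|_T^2\big].$$

Note that $\mathcal R^{1/2}$ is a seminorm.

**Lemma B.3.** *Let $\xi_0:=(\Lambda A\Lambda)^{-1/2}\Lambda\psi$, $\zeta_0(x):=Lx$ and $Z_0:=(\xi_0,\zeta_0)$. Then $Z_0$ is odd, $\mathrm E\|Z_0(X)\|^2=2d$, $\mathrm E_T\|\Pi Z_0(X)\|^2=4$, and*

$$\mathcal B(Z_0)=\operatorname{tr}[(\Lambda A\Lambda)^{1/2}].$$

**Proof.** Both $\xi_0$ and $\zeta_0$ are odd and have identity covariance matrix, which gives the first claims. For any vectors $y_1,\dots,y_d$,

$$\sum_{j=1}^d\det(y_1,\dots,Ly_j,\dots,y_d)=(\operatorname{tr}L)\det(y_1,\dots,y_d).$$

Apply this to $X_1,\dots,X_{d-1},\xi_0(X_d)$, multiply by $s(D)$ and take expectations. Exchanging $X_j$ and $X_{d-1}$ changes the sign of both factors, so each of the first $d-1$ terms has expectation $\mathcal B(Z_0)$. Thus

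$$(d-1)\mathcal B(Z_0)+\mathrm E[\xi_0'L\psi]=(\operatorname{tr}L)\,\mathrm E[\xi_0'\psi].$$

That is, $\mathcal B(Z_0)=\mathrm E[\xi_0'\Lambda\psi]=\operatorname{tr}[(\Lambda A\Lambda)^{1/2}]$. ∎

For $p=1$, the next lemma is a form of the planar isoperimetric inequality.

**Lemma B.4.** *For every $Z$, $\ \mathcal B(Z)\le\mathcal R(Z)/2$.*

**Proof.** Fix $T$ with $w>0$. Let $z=(z_1,z_2)$ be an integrable function of $\Theta$, with polar angle $\Phi$. Antisymmetry, and then Young's inequality, give

$$\begin{aligned}\mathrm E_T[s(\sin(\tilde\Theta-\Theta))z_1\tilde z_2]&=\tfrac12\mathrm E_T\big[\|z\|\|\tilde z\|\,s(\sin(\tilde\Theta-\Theta))\sin(\tilde\Phi-\Phi)\big]\\&\le\tfrac12\mathrm E_T\Big[\|z\|\|\tilde z\|\Big(\tfrac{p-1}p|\sin(\tilde\Theta-\Theta)|^p+\tfrac1p|\sin(\tilde\Phi-\Phi)|^p\Big)\Big].\end{aligned}$$

By Lemma B.2(i), applied to the $\|z\|$-weighted laws of $\Theta$ and of $\Phi$, this is at most $\kappa_p(\mathrm E_T\|z\|)^2/2$.

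Let $(\bar\xi_1,\bar\xi_2,\bar\zeta_1,\bar\zeta_2):=\mathrm E_T[R^\alpha\Pi Z\mid\Theta]$. By (B.1), the conditional expectation of the integrand of $\mathcal B(Z)$ is $w^p$ times a sum of two expressions of the above form, with $z=(\bar\zeta_1,\bar\xi_2)$ and $z^*=(-\bar\zeta_2,\bar\xi_1)$. Minkowski's inequality gives $(\mathrm E_T\|z\|)^2+(\mathrm E_T\|z^*\|)^2\le\|Z\|_T^2$. Integrating over $T$ completes the proof. ∎

**Lemma B.5.** *If $1<p<2$, then $h_p(P)\ge p\kappa_p\,\mathrm E[w^pR^{2\alpha}]$.*

**Proof.** By (B.1) and symmetrization,

$$h_p(P)=\alpha\,\mathrm E\Big[w^p|\sin(\tilde\Theta-\Theta)|^{p-2}\Big\{(R\tilde R)^\alpha+\tfrac12(R\tilde R)^{p-2}(R-\tilde R)^2\Big\}\Big].$$

Given $T$, the first term contributes at least $w^pp\kappa_p(\mathrm E_T[R^\alpha])^2$, by Lemma B.2(ii). The inequality $|\sinh\alpha x|\le\alpha|\sinh x|$, with $e^{2x}=R/\tilde R$, shows that

$$(R^\alpha-\tilde R^\alpha)^2\le\alpha^2(R\tilde R)^{p-2}(R-\tilde R)^2.$$

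Since $|\sin|^{p-2}\ge1$, the second term contributes at least $w^p\alpha^{-1}\operatorname{Var}_T(R^\alpha)$.

It remains to check that $p\kappa_p\le1\le\alpha^{-1}$. Hölder's inequality gives $p\kappa_p\le p\kappa_1^{2-p}\kappa_2^{p-1}=(2p/\pi)(\pi/4)^{p-1}$. The last expression increases on $[1,2]$ and equals one at $p=2$. ∎

The next lemma is responsible for the improvement with the dimension. Its key step is an infinitesimal version of the convexity of volume along the parallel movements of Rogers and Shephard (1958).

**Lemma B.6.** *Let $p=1$, let $P$ have bounded support, and assume that $h:=\limsup_{q\downarrow1}h_q(P)<\infty$. If $\beta:\mathbb R^d\to\mathbb R^{2d}$ is odd and $\chi:\mathbb R^d\to\mathbb R$ is such that $\|\beta\|^2+\chi^2\le1$, then*

$$h\ge(d-1)\mathcal R(\beta)+\kappa_1\mathrm E[w]\,(\mathrm E|\chi(X)|)^2.$$

**Proof.** Take $q$ close enough to one that $h_q(P)<\infty$, and write $\langle Y\rangle:=(q-1)\mathrm E[|D|^{q-2}Y]$. With $\beta_i=\beta(X_i)$ and $\chi_i=\chi(X_i)$,

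$$h_q(P)\ge\langle\chi_d^2\|N_d\|^2\rangle+\langle\|\beta_d\|^2\|N_d\|^2\rangle.$$

For the first term, exchangeability, (B.1) and Lemma B.2(ii) give

$$\langle\chi_d^2\|N_d\|^2\rangle\ge\langle|\chi_{d-1}\chi_d|\,\|N_{d-1}\|\|N_d\|\rangle\ge q\kappa_q\,\mathrm E\big[w^q(\mathrm E_T[R^{q-1}|\chi(X)|])^2\big].$$

By Fatou's lemma, its lower limit as $q\downarrow1$ is at least $\kappa_1\mathrm E[w](\mathrm E|\chi(X)|)^2$.

For the second term, expand the inequality $\langle\|\sum_iN_i\beta_i'\|^2\rangle\ge0$. All terms are absolutely integrable because $h_q(P)<\infty$. Exchangeability, (B.1) and Lemma B.2(iii) give

$$\begin{aligned}\langle\|\beta_d\|^2\|N_d\|^2\rangle&\ge-(d-1)\langle N_{d-1}'N_d\;\beta_{d-1}'\beta_d\rangle\\&=(d-1)\,\mathrm E\Big[w^q\sum_j\hat k_q(j)\big\|\mathrm E_T[R^{q-1}e^{\mathrm ij\Theta}\beta(X)]\big\|^2\Big].\end{aligned}$$

Put $c_j:=\mathrm E_T[e^{\mathrm ij\Theta}\beta(X)]$. Since $\beta$ is odd, $c_j=0$ for even $j$. By Fatou's lemma, the lower limit of the second term is therefore at least $(d-1)\kappa_1\mathrm E[w\sum_j\|c_j\|^2]$.

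The $c_j$ are the Fourier coefficients of the vector measure $\mathrm E_T[\beta(X)\mathbb I[\Theta\in\cdot\,]]$. If they are square-summable, this measure has a density with respect to $d\theta/(2\pi)$, whose squared $L^2$ norm is $\sum_j\|c_j\|^2$. Its $L^1$ norm is the total variation $\mathrm E_T\|\mathrm E_T[\beta(X)\mid\Theta]\|$, which is at least $\|\beta\|_T$. Hence $\sum_j\|c_j\|^2\ge\|\beta\|_T^2$, and the lemma follows. ∎

### B.3. Completion of the proofs

**Proof of Proposition B.1.** Let first $p>1$. Lemma B.1 shows that $h_p(P)<\infty$. The Cauchy–Schwarz inequality gives $\|Z_0\|_T^2\le4\,\mathrm E_T[R^{2\alpha}]$. Lemmas B.3, B.4, B.5 and B.1 then yield

$$\operatorname{tr}[(\Lambda A\Lambda)^{1/2}]\le2\kappa_p\,\mathrm E[w^pR^{2\alpha}]\le\frac2p\,h_p(P)\le\frac2p\operatorname{tr}H.$$

Now let $p=1$ and write $\lambda=\lambda_d$. It suffices to show, for $P$ and $h$ as in Lemma B.6, that

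$$\operatorname{tr}[(\Lambda A\Lambda)^{1/2}]\le\frac{1+\sqrt\lambda}{\lambda}\,h.\tag{B.2}$$

Indeed, we can then apply (B.2) to $P_M$, use Lemma B.1 and let $M\to\infty$. The matrices $A$ and $\Sigma$ of $P_M$ converge to those of $P$ by dominated convergence.

To prove (B.2), we map $Z_0$ to a unit sphere by inverse stereographic projection. Put

$$a^2:=2d(2+\sqrt\lambda),\quad y:=\frac{\|Z_0\|^2}{a^2},\quad\omega:=\frac y{1+y},\quad\beta:=\frac2a(1-\omega)Z_0,\quad\chi:=1-2\omega.$$

Then $\beta$ is odd, $\|\beta\|^2+\chi^2=1$, and $Z_0=(a/2)\beta+\omega Z_0$. Moreover,

$$m:=\mathrm E[\omega]\le\mathrm E[y]=\frac1{2+\sqrt\lambda}<\frac12.$$

The Cauchy–Schwarz inequality gives $\|\omega Z_0\|_T^2\le4\,\mathrm E[\omega^2]$. With $W:=\kappa_1\mathrm E[w]$, the triangle inequality and Lemma B.6 give

$$\mathcal R(Z_0)^{1/2}\le\frac a2\mathcal R(\beta)^{1/2}+2(W\,\mathrm E[\omega^2])^{1/2},\qquad h\ge(d-1)\mathcal R(\beta)+W(1-2m)^2.$$

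Combining these by the Cauchy–Schwarz inequality in $\mathbb R^2$, we obtain

$$\mathcal R(Z_0)\le h\Big\{\frac{a^2}{4(d-1)}+\frac{4\,\mathrm E[\omega^2]}{(1-2m)^2}\Big\}.\tag{B.3}$$

The first term in braces is $(2+\sqrt\lambda)/\lambda$. For the second, the identity $\omega^2=\omega(1-\omega)y$ implies $m^2\le(m-\mathrm E[\omega^2])\,\mathrm E[y]$. Therefore

$$\mathrm E[\omega^2]\le m(1-2m)-\sqrt\lambda\,m^2\le\frac{(1-2m)^2}{4\sqrt\lambda}.$$

Thus (B.3) gives $\mathcal R(Z_0)\le2h(1+\sqrt\lambda)/\lambda$, and (B.2) follows from Lemmas B.3 and B.4. ∎

**Proof of Theorem 3.1.** Each eigenvalue of $\Lambda$ is the arithmetic mean of $d-1$ eigenvalues of $L$, hence at least their geometric mean. So $\det\Lambda\ge\det L$. Proposition B.1 and the arithmetic–geometric mean inequality give

$$d\Big(\frac{\det A}{\det\Sigma}\Big)^{1/(2d)}\le b_{p,d}^{-1/2}\operatorname{tr}H.$$

If $\det B=1$, the law of $BX$ belongs to $\mathcal P_{p,d}$, with matrices $B\Sigma B'$, $(B^{-1})'AB^{-1}$ and $(B^{-1})'HB^{-1}$. This transformation leaves the left-hand side unchanged. Since $H$ is positive semidefinite, the infimum of $\operatorname{tr}[(B^{-1})'HB^{-1}]$ over such $B$ is $d(\det H)^{1/d}$. Hence $\det H>0$ and $\operatorname{ARE}_{p,d}(P)\ge b_{p,d}$. ∎

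**Proof of Theorem 3.3.** By Theorem 3.1 and affine invariance, we may assume that $H=cI_d$ with $c>0$. Write $\sigma_k(\cdot)$ for the $k$th largest singular value, so that $e_k^{-1/2}=\sigma_k(A^{1/2}L)/c$.

Let $L_-$ be obtained from $L$ by replacing one largest eigenvalue with zero. Then $\Lambda\succeq(\operatorname{tr}L_-)I_d/(d-1)$. Since $\operatorname{tr}[A^{1/2}\Lambda]\le\operatorname{tr}[(\Lambda A\Lambda)^{1/2}]$, Proposition B.1 gives

$$\operatorname{tr}[A^{1/2}]\operatorname{tr}[L_-]\le d(d-1)\,c\,b_{p,d}^{-1/2}.$$

As $L-L_-$ has rank one, $\sigma_{k+1}(A^{1/2}L)\le\sigma_k(A^{1/2}L_-)$. We now use Horn's inequality $\sum_k\sigma_k(BC)^{1/2}\le\sum_k\{\sigma_k(B)\sigma_k(C)\}^{1/2}$ (Horn and Johnson (1991), Theorem 3.3.14). Together with the Cauchy–Schwarz inequality, it gives

$$\sum_{k\ge2}\sigma_k(A^{1/2}L)^{1/2}\le(\operatorname{tr}[A^{1/2}]\operatorname{tr}[L_-])^{1/2}.$$

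This proves the inequality, and the bound on the number of small efficiencies follows at once.

For the last claim, let $p=1$, $d=2$ and $X=\varrho\,r(\Theta)(\cos\Theta,\sin\Theta)'$, where $r(\theta):=(\sin^2\theta+\varepsilon^2)^{-1/2}$. Here $\Theta$ is uniform, and $\varrho$ is independent of $\Theta$ with a fixed density whose square root is smooth and supported in $[1,2]$. Proposition 2.2 applies.

The score depends only on the polar angle $\theta$ of its argument. With $u(\theta):=(-\sin\theta,\cos\theta)'$,

$$\psi=\frac{\mathrm E[\varrho]}\pi\int_{\theta-\pi}^\theta r(t)u(t)\,dt,\qquad\frac{d\psi}{d\theta}=\frac{2\,\mathrm E[\varrho]}\pi\,r(\theta)u(\theta).$$

Integration by parts gives $H=\mathrm E[\nabla\psi(X)]=\pi^{-1}\mathrm E[\varrho]\,\mathrm E[\varrho^{-1}]I_2$, which is free of $\varepsilon$. The second coordinate of $\psi$ is $(2\,\mathrm E[\varrho]/\pi)\operatorname{arsinh}(\varepsilon^{-1}\sin\theta)$. Hence $A_{22}\to\infty$ as $\varepsilon\to0$, whereas $\Sigma_{22}\le4$. Thus $e_1\le\Sigma_{22}/(H^{-1}AH^{-1})_{22}\to0$. ∎

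## Appendix C. Proofs of Theorems 3.2 and 3.4

**Proof of Theorem 3.2.** Sufficiency follows from Theorem 3.1. The Gaussian mixtures used for necessity all satisfy the assumptions of Proposition 2.2.

If $p>2$, take $P=(1-t^{-p})\mathcal N_d(0,I_d)+t^{-p}\mathcal N_d(0,t^2I_d)$ and let $t\to\infty$. The numerator in (2.3) stays bounded, while the denominator grows like $t^{p-2}$.

If $p<2$ and $\ell<d$, put $S:=\operatorname{diag}(I_\ell,\varepsilon I_{d-\ell})$ and $\delta:=\varepsilon^{2-p}$, and take

$$P=(1-\delta)\mathcal N_d(0,S^2)+\delta\,\mathcal N_d(0,\varepsilon^2I_d),\qquad\varepsilon\to0.$$

Let $v:=\operatorname{vol}(X_1,\dots,X_{\ell-1})$, and let $Y$ be an independent standard Gaussian vector. Almost surely, $\Psi$ has rank $d-\ell+1\ge2$. The map $x\mapsto\|\Psi x\|^{p-2}\Psi x$ therefore has a locally integrable weak derivative, bounded in operator norm by $\|\Psi x\|^{p-2}$. Integration by parts gives

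$$H\preceq\mathrm E\big[v^p\big\{\|\Psi SY\|^{p-2}+\delta\varepsilon^{p-2}\|\Psi Y\|^{p-2}\big\}\big]I_d.$$

The range of $\Psi$ meets $\mathbb R^\ell\times\{0\}$ nontrivially, so the two largest eigenvalues of $\Psi S^2\Psi$ are at least $1$ and $\varepsilon^2$. Since $\mathrm E[(Y_1^2+\varepsilon^2Y_2^2)^{(p-2)/2}]=O(\log(1/\varepsilon))$, we get $\|H\|=O(\log(1/\varepsilon))$.

By invariance, $A=\operatorname{diag}(a_1I_\ell,a_2I_{d-\ell})$, and both $a_1$ and $a_2$ are bounded. By (2.2),

$$F(0)=\mathrm E[\psi(X)'X]\le\ell\sqrt{a_1}+(d-\ell)\varepsilon\sqrt{a_2}.$$

Since $F(0)$ has a positive limit, $a_1$ stays away from zero.

Next, $\mathrm E[\psi(\varepsilon Y)Y']=c\,\varepsilon^{p-1}\mathrm E[v^p\Psi]$ for a constant $c>0$, and the last diagonal entry of $\mathrm E[v^p\Psi]$ has a positive limit. By the Cauchy–Schwarz inequality, $a_2\ge c'\delta\varepsilon^{2p-2}=c'\varepsilon^p$ for some $c'>0$ and all small $\varepsilon$. Finally, $\det\Sigma\le\varepsilon^{2(d-\ell)}$. Therefore

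$$\operatorname{ARE}_{p,\ell}(P)^d=O\big(\varepsilon^{(2-p)(d-\ell)}\log^{2d}(1/\varepsilon)\big)\to0.\qquad∎$$

The last proof leads to a fixed-point equation for the composition of the $L_p$ centroid and polar projection operators of Lutwak, Yang and Zhang (2000). We solve it by monotone transport along parallel lines, in the spirit of McCann (1997). Milman, Shabelman and Yehudayoff (2025) use continuous symmetrization for a related fixed-point problem, and we claim no priority for the geometric statement.

**Proof of Theorem 3.4.** By Proposition 2.2, $HA^{-1}H$ is the covariance matrix of the $L^2(P)$ projection of $\varphi_f$ onto the span of the coordinates of $\psi$. Equality therefore holds if and only if $\varphi_f=M\psi$ almost surely for some matrix $M$. At the stated densities, both functions are proportional to $(x'S^{-1}x)^{(p-2)/2}S^{-1}x$, which proves sufficiency.

Conversely, suppose that $\varphi_f=M\psi$, and put $V:=\mathrm E|D|^p$. We have $\mathrm E[\varphi_f(X)X']=I_d$, and (2.2) gives $\mathrm E[\psi(X)X']=(V/d)I_d$. Hence $\varphi_f=(d/V)\psi$.

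The function $\|x\|_*:=(\mathrm E|N_d'x|^p)^{1/p}$ is a norm, and $\nabla\|x\|_*^p=p\psi(x)$ almost everywhere. So $f(x)\exp\{d\|x\|_*^p/(pV)\}$ has weak gradient zero, and we may take

$$f(x)=c\exp\{-d\|x\|_*^p/(pV)\}.$$

It remains to show that $\|\cdot\|_*$ comes from an inner product.

Choose any orthonormal coordinates and write $x=(y,t)$ with $t\in\mathbb R$. Let $\gamma(y,\cdot)$ be the increasing map that transports $f(y,t)\,dt$ to $f(y,-t)\,dt$. Its derivative

$$\partial_t\gamma(y,t)=\frac{f(y,t)}{f(y,-\gamma(y,t))}$$

is positive and jointly continuous. The map $(y,t)\mapsto(y,-\gamma(y,t))$ preserves $P$, so $\mathrm E[\log\partial_t\gamma(X)]=0$.

Let $D^*$ be the determinant obtained from $D$ by replacing the last coordinate of each $X_i$ with $\gamma(X_i)$. Then $\mathrm E|D^*|^p=V$. Apply Hölder's inequality, expand $D^*$ along its last row, and integrate by parts in $t$. This gives

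$$V\ge\mathrm E[s(D)D^*]=d\,\mathrm E[\gamma(X)\psi_d(X)]=-V\int\gamma\,\partial_tf=V\,\mathrm E[\partial_t\gamma(X)],$$

where $\psi_d$ is the last coordinate of $\psi$. The boundary terms vanish along suitable sequences, because $\gamma f$ is integrable on each line.

Thus $\mathrm E[\partial_t\gamma-1-\log\partial_t\gamma]\le0$, which forces $\partial_t\gamma\equiv1$. Each $f(y,\cdot)$ is then a translate of its reflection. As the coordinates were arbitrary, the restriction of $\|\cdot\|_*$ to any line is symmetric about some point of that line.

Fix a two-dimensional subspace and a nonzero vector $v$ in it. By the above, the subspace contains an $x$, not parallel to $v$, with $\|x+tv\|_*=\|x-tv\|_*$ for all $t$. The linear map that fixes $x$ and sends $v$ to $-v$ is an isometry of the subspace. The group of linear isometries is compact, so it preserves some inner product. For that inner product, the maps just constructed are all the orthogonal reflections. The norm is therefore Euclidean on the subspace. It consequently satisfies the parallelogram law on $\mathbb R^d$, which completes the proof. ∎
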